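# Neutral to the Right Priors That Are Efficient at a Unimodal Model and Have Minimax Bias under Continuous Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model $X_i=\theta+\epsilon_i$ with symmetric errors, Doss put symmetrized neutral to the right priors on the error distribution and computed the posterior of $\theta$. He was looking for an estimate that is efficient at a given error density $f$, robust, and consistent for other symmetric errors. For normal or Cauchy $f$, the Dirichlet prior centered at $f$ does not give one. We show that his class contains priors that do.

Let $f$ be smooth, symmetric and strictly unimodal, with a finite moment of some positive order, and let the prior on $\theta$ be smooth and light-tailed. We construct a neutral to the right prior whose Bayes estimate is asymptotically efficient at $f$, is consistent at every continuous symmetric distribution, and converges to the median of every continuous distribution that has a unique one. It thus attains both the information bound and Huber's minimax bias bound for continuous contamination. The prior guess can be made to agree with $f$ on any bounded interval. We also show that, for normal $f$, it cannot be $f$ itself.

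*Key words and phrases.* Neutral to the right priors, estimation of location, asymptotic efficiency, minimax bias, posterior consistency.

## 1. Introduction.

Suppose that $X_i=\theta+\epsilon_i$, $i=1,\dots,n$, where the errors are independent, have a common distribution symmetric about 0, and are believed to have a density close to a given $f$. Doss (1984) asked for an estimate of $\theta$ with three properties. It should be efficient when the error density is $f$, it should withstand small departures from $f$, and it should remain consistent for other symmetric errors. He gave the error distribution a symmetrized version of one of Doksum's (1974) neutral to the right priors, found the posterior of $\theta$, and proposed its mean.

The frequency behavior of this estimate has been studied for the symmetrized Dirichlet priors of Dalal (1979). Diaconis and Freedman (1986a,b) found that it acts like the maximum likelihood estimate under the prior guess; see also the summary in section 3 of Doss. A normal guess gives an estimate that is not robust. A Cauchy guess gives one that is inconsistent at some smooth symmetric densities. It is natural to suspect that the whole class has the same defect, since all its posteriors have a similar product form.

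We show that it does not. For a class of unimodal $f$ that includes the normal and the Cauchy, a suitable neutral to the right prior has all three properties, as long as the sampling distribution is continuous. For normal $f$, the Bayes estimate is asymptotically equivalent to the sample mean under normal errors. Under any fixed continuous contamination, it has the same limit as the sample median. No estimator has smaller asymptotic variance in the usual regular sense, and none has smaller maximum asymptotic bias.

Among M-estimates these two bounds cannot be attained together at the normal; Martin and Zamar (1993) determined the trade-off. Frequentist estimators that combine full efficiency with robustness are known (Beran, 1977, 1978; Gervini and Yohai, 2002). Robust Bayesian procedures have been obtained by conditioning on a robust statistic (Doksum and Lo, 1990), or by replacing the likelihood with another criterion (Hooker and Vidyashankar, 2014; Marusic, Avella Medina and Rush, 2025). Priors on smooth symmetric densities give efficiency under regularity conditions on the true density (Chae, 2015). Our estimate is the mean of an exact posterior given all the data, and the prior is carried by discrete distributions. We know of no earlier Bayes estimate with the three properties in our theorem.

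Three earlier ideas enter the construction. Kim and Lee (2004) perturbed a Lévy measure near 0 by a power in order to slow the posterior down. Raising a likelihood to a power does not spoil the efficiency of the posterior mean (see Ray, Avella Medina and Rush, 2023). Le Cam (1960) discretized a preliminary estimate before improving it. Here the prior itself has to perform the discretization.

Section 2 puts Doss's formula in a convenient form. Section 3 states the theorem and discusses its limits. It also shows that a normal prior guess is incompatible with consistency at all symmetric densities. Section 4 constructs the prior and gives the proofs. Equation numbers attributed to Doss are those of his 1983 report.

## 2. Preliminaries.

Let $Y$ be a nondecreasing process on $[0,\infty)$ with independent increments, $Y(0)=0$ and $Y(\infty)=\infty$. A symmetrized neutral to the right prior gives $|\epsilon_i|$ the random distribution function $1-e^{-Y(t)}$, and gives $\epsilon_i$ an independent fair sign. The mean of the random error distribution is the *prior guess*.

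Put $\psi_t(\lambda)=-\log Ee^{-\lambda Y(t)}$. Doss assumes that $\psi_t(\lambda)$ is continuously differentiable in $t$ for each $\lambda\ge0$. Define
$$\kappa_j(t)=\frac{\partial}{\partial t}\,[\psi_t(j+1)-\psi_t(j)],\qquad j=0,1,\dots.$$
We call the prior *regular* if Doss's assumption holds and all the $\kappa_j$ are positive. The function $\kappa_0$ is the hazard rate of $|\epsilon_i|$ under the prior guess.

Conversely, let $\kappa_0,\kappa_1,\dots$ be positive continuous functions with $\int_0^\infty\kappa_0=\infty$. Suppose that for each $t$ there is a finite measure $\mu_t$ on $(0,\infty)$ with
$$\kappa_j(t)=\int e^{-jx}\,\mu_t(dx),\qquad j\ge0. \tag{2.1}$$
Then the driftless process with jump intensity $(1-e^{-x})^{-1}\mu_t(dx)\,dt$ defines a regular prior with these $\kappa_j$. Indeed, the image of $\mu_t$ under $u=e^{-x}$ is weakly continuous in $t$, because its moments are continuous. The derivative of $\psi_t(\lambda)$ is the integral of the continuous function $(1-u^\lambda)/(1-u)$ against this image.

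Let $\theta$ be independent of $Y$, with a continuous prior density $\nu'$. Suppose that the observations are distinct and that distinct pairs have distinct midpoints. This holds almost surely under any continuous distribution. Let $t_0(\theta)\ge\dots\ge t_{n-1}(\theta)$ be the numbers $|X_i-\theta|$ in decreasing order, and put
$$L(\theta)=\prod_{j=0}^{n-1}\kappa_j(t_j(\theta))\exp\Big(-\int_0^{t_j(\theta)}\kappa_j\Big),\qquad w_j(t)=\frac1{\kappa_{j+1}(t)}-\frac1{\kappa_j(t)}. \tag{2.2}$$
For $1\le d<n$, let $\xi_d$ be the counting measure on the midpoints $(X_{(i)}+X_{(i+d)})/2$, $1\le i\le n-d$. At an atom $\theta$ of $\xi_d$ we have $t_{n-1-d}(\theta)=t_{n-d}(\theta)$. Doss's theorem, his (3.2)–(3.5), says that the posterior of $\theta$ is
$$\nu_n(d\theta)\ \propto\ \nu'(\theta)L(\theta)\Big[d\theta+\frac12\sum_{d=1}^{n-1}w_{n-1-d}\big(t_{n-d}(\theta)\big)\,\xi_d(d\theta)\Big]. \tag{2.3}$$
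We always use this version of the posterior, and write $\hat\theta_n$ for its mean.

**Example 2.1.** The Dirichlet process with parameter $\beta$ on $[0,\infty)$ has $\kappa_j(t)=\beta'(t)/(\beta(t,\infty)+j)$. Here $L$ is proportional to the likelihood under the prior guess.

**Example 2.2.** A homogeneous process has $\kappa_j(t)=\alpha_j\kappa_0(t)$ for constants $\alpha_j$. If it has no drift, then $\alpha_j\to0$. If it has arbitrarily small jumps, then $\alpha_j=e^{-o(j)}$. The gamma process has both properties.

## 3. The Behavior of the Bayes Estimate.

*Notation:*

N1. $F_0$ is the distribution function of $f$, and $S(t)=2(1-F_0(t))$.

N2. $V=\log(f(0)/f)$, $s=V'$, and $I=\int s^2f$.

N3. $H_n$ is the empirical distribution, and $N_\theta(t)=\#\{i:|X_i-\theta|>t\}$. Thus $t_j(\theta)>t$ if and only if $N_\theta(t)>j$.

N4. $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

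*Assumptions:*

B1. $f$ is an even, positive density, $s>0$ on $(0,\infty)$, and $s'$ is bounded and Lipschitz. Also $\int|x|^\zeta f(x)\,dx<\infty$ for some $\zeta>0$.

B2. $h$ is a Lipschitz function on $[0,\infty)$, bounded away from 0 and $\infty$.

B3. $\nu'$ is positive and locally Lipschitz, and $\nu'(\theta)e^{a|\theta|}$ is bounded for every $a>0$.

The normal, logistic and Student densities, including the Cauchy, satisfy B1. Normal priors satisfy B3.

**THEOREM.** *Assume B1 and B2. There is a regular symmetrized neutral to the right prior with $\kappa_0=h$ such that the following hold for every $\nu'$ satisfying B3.*

*(a) If the $X_i$ are i.i.d. with density $f(\cdot-\theta_0)$, then*
$$\hat\theta_n=\theta_0+\frac1{nI}\sum_{i=1}^n s(X_i-\theta_0)+o_P(n^{-1/2}).$$
*In particular, $\sqrt n(\hat\theta_n-\theta_0)$ converges in law to $N(0,1/I)$.*

*(b) If the $X_i$ are i.i.d. from a continuous distribution symmetric about $\theta_0$, then almost surely $\nu_n$ converges weakly to the point mass at $\theta_0$, and $\hat\theta_n\to\theta_0$.*

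*(c) If the $X_i$ are i.i.d. from any continuous distribution, then almost surely the posterior probability of each neighborhood of the set of its medians tends to 1, and the distance from $\hat\theta_n$ to that set tends to 0.*

Part (b) needs no moments, no density, and no mass near the center.

**COROLLARY.** *Assume B1–B3 and use the prior of the theorem. Let $0<\varepsilon<1/2$, and put $B(\varepsilon)=F_0^{-1}\big(1/(2-2\varepsilon)\big)$. If the $X_i$ are i.i.d. from $(1-\varepsilon)F_0(\cdot-\theta_0)+\varepsilon H'$ with $H'$ continuous, then*
$$\limsup_n|\hat\theta_n-\theta_0|\le B(\varepsilon)\quad\text{almost surely.}$$
*No sequence of estimators satisfies this for all $\theta_0$ and $H'$ with a smaller number in place of $B(\varepsilon)$.*

**Remark 3.1.** Continuity cannot be dropped from (c). In Doss's example (3.14), four atoms of arbitrarily small mass carry the posterior to any chosen point.

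**Remark 3.2.** Parts (b) and (c) concern each fixed distribution, and no uniformity is claimed. The construction shows what the class of priors can do; it is not meant for use at practical sample sizes.

**Remark 3.3.** The construction has a parameter $\gamma\in(0,1/10]$. In the setting of (a), the proof shows that the posterior is approximately normal with variance $n^{\gamma-1}/I$. Credible intervals are therefore conservative. We do not know whether the theorem can hold with posterior variance asymptotic to $1/(nI)$.

**Remark 3.4.** Take $h=2f/S$ on $[0,A]$, and constant afterwards. Then the prior guess has density $f$ on $[-A,A]$, with $A$ as large as we please.

For normal $f$, the tails of the prior guess have to be changed. This is the first part of the next result. The second part shows that homogeneous priors can fail even when the prior guess is exactly right.

**PROPOSITION.** *Consider a regular symmetrized neutral to the right prior whose prior guess is standard normal. Let $\nu'$ be positive and continuous.*

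*(i) For every $\varepsilon\in(0,1)$ there is a symmetric density, an $\varepsilon$-contamination of the standard normal, under which almost surely $\liminf_n\nu_n[-A,A]=0$ for all $A$.*

*(ii) Suppose that the process is homogeneous and driftless, with arbitrarily small jumps. If the $X_i$ are standard normal, then almost surely $\nu_n[-A,A]\to0$ for all $A$.*

**Proof.** (i) Fix $X_1,\dots,X_{n-1}$ and let $X_n=y$ with $|y|$ large. The factor $j=0$ in (2.2) is the half-normal density at $|y-\theta|$. So on $[-A-2,A+2]$ the measure (2.3) is $2e^{-(y-\theta)^2/2}/\sqrt{2\pi}$ times a finite measure that does not depend on $y$ and charges every interval. Compare $[-A,A]$ with whichever of $\pm[A+1,A+2]$ lies on the side of $y$. This gives $\nu_n[-A,A]\to0$ as $|y|\to\infty$.

Put $p_k=\varepsilon2^{-k}$ and $n_k=\lceil1/p_k\rceil$. Give weight $1-\varepsilon$ to the normal, and weight $p_k$ to the uniform distribution on $\{y_k\le|x|\le y_k+1\}$, $k\ge1$. Consider the event that exactly one of the first $n_k$ observations comes from component $k$, and none comes from a later component. Its probability tends to $e^{-2}$. Given this event, the law of the other observations depends only on $y_1,\dots,y_{k-1}$.

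We can therefore choose the $y_k$ successively so that $\nu_{n_k}[-k,k]<1/k$ has conditional probability at least $1/2$. This inequality then occurs infinitely often with positive probability, and hence with probability one by the Hewitt–Savage law.

(ii) Here $\kappa_0$ is increasing, $\kappa_0(0)>0$, and $\kappa_0(t)\sim t$. Since $\alpha_j\to0$, the Cauchy–Schwarz inequality and the strong law give $\sum_j\alpha_j\int_0^{t_j(\theta)}\kappa_0=o(n)$, locally uniformly in $\theta$. Up to a term free of $\theta$, it follows that
$$n^{-1}\log L(\theta)\to E\log\kappa_0(|X_1-\theta|)$$
locally uniformly. The limit tends to infinity with $|\theta|$. There are fewer than $n^2$ atoms in (2.3), and $w_j\le1/(\alpha_{n-1}\kappa_0(0))=e^{o(n)}$. So the mass of $[-A,A]$ is exponentially smaller than the absolutely continuous mass of a suitable distant interval. $\square$

## 4. Proofs of the Theorem and Corollary.

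We begin with the plan. Up to harmless terms, $\log L$ will be a sum $T+G$. Under $f$, the term $T$ is locally close to $n^{-\gamma}$ times the parametric log likelihood, and its total range is $O(n^{1-\gamma})$ for every sample. The term $G$ is of larger order, and on a coarse scale it favors the median.

On a fine scale, however, $G$ is a staircase. Under $f$ its top step covers an interval about $\theta_0$ much longer than $n^{-1/2}$, with probability tending to one. On that interval $T$ alone determines the estimate.

The obstacle is (2.1), which does not allow a step to be put into a single $\kappa_j$. We put steps into blocks of consecutive indices. The blocks are long enough to be compatible with (2.1), but shorter than the random fluctuations of $N_\theta(t)$.

Since the $t_j$ are translation equivariant and B3 is translation invariant, we may take $\theta_0=0$.

### Consequences of B1.

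Since $V\ge0$ and $V''$ is bounded, $s^2\le CV$. Also $S(t)\le2yf(t)+Cy^{-\zeta}$ for every $y>0$, so $S\le Cf^{\zeta/(1+\zeta)}$. Hence
$$s^2\le CV,\qquad S\le Ce^{-cV}. \tag{4.1}$$
It follows that $f'$ is bounded and that $I=\int s'f\in(0,\infty)$. Fix $\gamma\in(0,1/10]$. By (4.1), $sS^\gamma$ is bounded and integrable on $[0,\infty)$. Put
$$b(t)=\int_t^\infty s(u)S(u)^\gamma\,du,\qquad c_j=(j+1)^{-\gamma}.$$
The function $b$ is nonnegative, bounded and Lipschitz.

Under $f$, the probability $S_\theta(t)=P(|X_1-\theta|>t)$ increases strictly with $|\theta|$ for each $t>0$. Moreover $S_\theta(t)=S(t)+O(\theta^2)$.

### The blocks.

Put
$$J_k=e^{\sqrt k},\qquad W_k=\sqrt{J_k}/k,\qquad \sigma_k=k^{-3},\qquad \Delta_k=\sigma_kW_k,\qquad r_n=n^{-2/5}.$$
Block $k$ is the set $\mathcal B_k$ of integers in $[J_k-2W_k,\,J_k+2W_k]$. We use only $k\ge k_0$. Here $k_0$ is so large that these intervals are disjoint, $4W_k\le J_k$, and $\Delta_k$ is increasing and at least 1.

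Call block $k$ *quiet at* $\tau>0$ if one of the following holds:

(Q1) $N_\theta(\tau)>J_k+2W_k$ for every real $\theta$;

(Q2) $N_\theta(\tau-1/J_k)\le J_k-2W_k$ whenever $|\theta|\le r_n$.

**Lemma 1.** *Let the $X_i$ have density $f$, and fix $\tau>0$. The probability that all blocks are quiet at $\tau$ tends to 1.*

**Proof.** Put $p=S(\tau)$. The empirical process is tight and asymptotically equicontinuous, and this gives
$$\inf_\theta N_\theta(\tau)=N_0(\tau)+o_P(\sqrt n),\qquad \sup_{|\theta|\le r_n}N_\theta\Big(\tau-\frac2{np}\Big)=N_0(\tau)+o_P(\sqrt n).$$
For the first relation, note that $S_\theta(\tau)-S(\tau)$ is nonnegative, and is bounded away from 0 outside each neighborhood of $\theta=0$. For the second, note that $nr_n^2=o(\sqrt n)$.

With probability tending to 1, all blocks with $J_k\le np/2$ satisfy (Q1). Blocks with $J_k\ge2n$ always satisfy (Q2). The remaining blocks have $W_k=o(\sqrt n)$ and $1/J_k<2/(np)$. If one of them is not quiet, then its center $J_k$ lies within $o_P(\sqrt n)$ of $N_0(\tau)$. These centers are at least $cn/\log n$ apart, while $(N_0(\tau)-np)/\sqrt n$ has a nondegenerate normal limit. So the probability of this tends to 0. $\square$

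### The staircases.

For $m\ge1$ put
$$\eta_m=\frac1{\log(m+2)},\qquad Q_m(x)=\exp\big(-\eta_m^2|x|-\eta_m^3\sqrt{1+x^2}\,\big).$$
Then $\|Q_{m+1}-Q_m\|_\infty\le C/m$, because $|e^{-u}-e^{-(1+a)u}|\le a$ for $u,a\ge0$. Let $\mathcal T_m$ be the finite set of $\tau>0$ with $mQ_m(\tau)\in\{1,\dots,m-1\}$.

By Lemma 1 there are integers $n_m$ with the following property. For $n\ge n_m$, with probability at least $1-1/m$ under $f$, all blocks are quiet at all points of $\mathcal T_1\cup\dots\cup\mathcal T_m$. We take $n_1=1$, since $\mathcal T_1$ is empty.

Choose $K_1=k_0$, and integers $K_m\ge2K_{m-1}$ with $J_{K_m}\ge2n_m$. Put $m_k=m$ for $K_m\le k<K_{m+1}$. Then $m_k\to\infty$ and $m_k\le1+\log_2k$.

Let $\chi$ equal 1 on $(-\infty,-1]$, equal 0 on $[0,\infty)$, and be linear in between. Define
$$q_k(t)=1+\frac1{m_k}\sum_{\tau\in\mathcal T_{m_k}}\chi\big(J_k(t-\tau)\big),\qquad t\ge0.$$
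This function is nonincreasing, takes values in $[1,2]$, and is $J_k$-Lipschitz. It satisfies
$$|q_k-1-Q_{m_k}|\le C/m_k. \tag{4.2}$$

### The prior.

Put $z_k(j)=e^{\sigma_k(J_k-j)}$, and define
$$\pi_k(j,t)=\frac{1+e^{\Delta_k\sqrt{q_k(t)}}\,z_k(j)+z_k(j)^2}{1+z_k(0)^2},\qquad \tilde\kappa_j(t)=e^{c_jb(t)}\prod_{k\ge k_0}\pi_k(j,t).$$
Write $\prod_k\pi_k(j,t)=a_j\exp\sum_kB_k(j,t)$, where
$$a_j=\prod_k\frac{1+z_k(j)^2}{1+z_k(0)^2},\qquad B_k(j,t)=\log\Big(1+\frac{e^{\Delta_k\sqrt{q_k(t)}}}{2\cosh\sigma_k(j-J_k)}\Big).$$
We have $a_0=1$, and $a_j>0$ because $\sum\sigma_k<\infty$. The function $B_k(j,\cdot)$ is nonincreasing, with values in $[0,2\Delta_k]$.

Both $B_k(j,\cdot)$ and its Lipschitz constant are at most $\Delta_kJ_k\exp(\sqrt2\Delta_k-\sigma_k|j-J_k|)$. The sum of this bound over $j\notin\mathcal B_k$ is at most $C\sigma_k^{-1}\Delta_kJ_ke^{-\Delta_k/2}$, which is summable in $k$. In particular, $\log\tilde\kappa_0$ is bounded and Lipschitz. Put $\rho=\inf h/\tilde\kappa_0>0$, and finally
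$$\kappa_j(t)=\tilde\kappa_j(t)\Big[\rho+\Big(\frac{h(t)}{\tilde\kappa_0(t)}-\rho\Big)e^{-j}\Big]. \tag{4.3}$$
Then $\kappa_0=h$.

Let $\beta_j(t)=B_k(j,t)$ if $j\in\mathcal B_k$, and $\beta_j=0$ if $j$ lies in no block. The bounds just obtained give
$$\log\kappa_j=\log(\rho a_j)+c_jb+\beta_j+e_j,\qquad \sum_j\big(\|e_j\|_\infty+\operatorname{Lip}e_j\big)<\infty. \tag{4.4}$$

Each factor of (4.3), as a function of $j$, is the Laplace transform of a finite measure on $[0,\infty)$. The bracket corresponds to a measure on $\{0,1\}$, and $\pi_k$ to a measure on $\{0,\sigma_k,2\sigma_k\}$. The factor $e^{c_jb(t)}$ is a power series with nonnegative coefficients in $c_j$, which is the transform of a gamma distribution. The infinite convolution converges, since $\sum\sigma_k<\infty$ and $\sum_kB_k(0,t)<\infty$.

Let $k(n)$ be the least $k\ge k_0$ with $J_k\ge n$, and put
$$\ell_n=\sigma_{k(n)}/4\asymp(\log n)^{-6},\qquad M_n=2\Delta_{k(n)}\asymp\sqrt n\,(\log n)^{-8}.$$
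Let $j<n$ and $k=k(n)$. Then $z_k(j)\ge1$, so the constant term makes up at most half of the numerator of $\pi_k$. Increasing $j$ by one therefore multiplies $\pi_k$ by at most $(1+e^{-\sigma_k})/2\le1-\ell_n$. All other factors are nonincreasing in $j$. The same argument applies to $a_j$. Hence, for $j<n$ and all $t$,
$$\kappa_{j+1}\le(1-\ell_n)\kappa_j,\qquad a_{j+1}\le(1-\ell_n)a_j,\qquad ca_j\le\kappa_j\le Ca_je^{M_n}, \tag{4.5}$$
and consequently
$$\ell_n/\kappa_{j+1}\le w_j\le1/\kappa_{j+1}. \tag{4.6}$$

By (4.5), $\sum_j\|\kappa_j\|_\infty<\infty$. In particular, the convolution has no atom at 0. Thus (2.1) holds, and (4.3) defines a regular prior. This is the prior of the theorem.

Each $t_j(\theta)$ is 1-Lipschitz in $\theta$. So (2.2) and (4.4) give
$$\log L=T+G+R,\qquad T(\theta)=\sum_{j<n}c_jb(t_j(\theta)),\qquad G(\theta)=\sum_{j<n}\beta_j(t_j(\theta)), \tag{4.7}$$
where $R$ is $C$-Lipschitz and $0\le T\le Cn^{1-\gamma}$ for every sample.

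The next two lemmas describe $G$ on the fine and on the coarse scale.

**Lemma 2.** *Let the $X_i$ have density $f$. With probability tending to 1, for every $j<n$,*
$$\beta_j(t_j(\theta))\le\beta_j(t_j(0))\quad\text{for all }\theta,\qquad\text{with equality for }|\theta|\le r_n.$$

**Proof.** A block that meets $[0,n)$ has $2n_{m_k}\le J_k<2n$. The largest $m_k$ among these blocks tends to infinity with $n$. So, with probability tending to 1, each such block $k$ is quiet at every $\tau\in\mathcal T_{m_k}$.

Let $j\in\mathcal B_k$ with $j<n$. Under (Q1), $\chi(J_k(t_j(\theta)-\tau))=0$ for every $\theta$. Under (Q2), this quantity takes its largest value 1 whenever $|\theta|\le r_n$. Now sum over $\tau$, and note that $B_k$ is an increasing function of $q_k$. $\square$

**Lemma 3.** *Put $\Omega_n=2n(\log n)^{-9}$ and $m=m_{k(n)}$. Uniformly in $\theta$ and in the sample,*
$$G(\theta)=\Omega_n\Big[1+\int Q_m(x-\theta)\,H_n(dx)+O(1/m)\Big].$$

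**Proof.** We have $B_k(j,t)=\big(\Delta_k\sqrt{q_k(t)}-\sigma_k|j-J_k|\big)_++O(1)$. Summing over the block gives
$$\sum_{j\in\mathcal B_k}B_k(j,t)=\omega_kq_k(t)+O(W_k),\qquad \omega_k=\sigma_kW_k^2=J_kk^{-5}.$$
Comparison with an integral gives
$$\sum_{J_k\le x}\omega_k=2x(\log x)^{-9}\big(1+O(1/\log x)\big). \tag{4.8}$$
The blocks with $k<k(n)/2$ or $k\ge k(n)-1$ contribute $O(\Omega_n/\log n)$ to $G$ in total. Every other block lies in $[0,n)$ and has $m_k\in\{m-1,m\}$.

The sequence $y_j=Q_m(t_j(\theta))$ is nondecreasing, with values in $[0,1]$. By (4.2) and the monotonicity of $B_k(j,\cdot)$, each of the remaining blocks contributes $\omega_k(1+y+O(1/m))$. Here $y$ lies between the values of $y_j$ at the two ends of the block.

Now put mass $\omega_k/\Omega_n$ at the left ends of these blocks, or at their right ends. By (4.8), in either case the resulting distribution function is within $O(\log\log n/\log n)$ of that of the uniform distribution on $\{0,\dots,n-1\}$. Summation by parts shows that the weighted sum of the $y_j$ is within the same order of $n^{-1}\sum y_j$. Since $m=O(\log\log n)$, the lemma follows. $\square$

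### Proof of (b) and (c).

Let $H$ be the sampling distribution. Translate so that its set of medians is $[-a,a]$, with $a\ge0$. We work on the almost sure event on which $\|H_n-H\|_\infty=O(n^{-1/3})$ and the observations nearest to 0 on either side converge to $-a$ and $a$. Let $\theta^*$ be the midpoint of these two observations. It is an atom of $\xi_1$, and $\theta^*\to0$.

By (4.5) and (4.6), the bracket in (2.3) gives $\theta^*$ mass at least $c\ell_ne^{-M_n}/a_{n-1}$. It gives every atom mass at most $C/a_{n-1}$, and its density part is $1\le1/a_{n-1}$. By (4.7) and B3, for every Borel set $E$,
$$\int_E(1+|\theta|)\,d\nu_n\le\exp\Big(Cn^{1-\gamma}+\sup_EG-G(\theta^*)\Big).$$

Write $\eta=\eta_m$ and $\Gamma(\theta)=\int Q_m(x-\theta)\,H(dx)$. We have $\eta^3\gg1/m\gg n^{-1/3}$ and $\Omega_n\eta^3\gg n^{1-\gamma}$. By Lemma 3, the right side of the last display therefore tends to 0 provided that
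$$\Gamma(\theta^*)-\sup_E\Gamma\ge c\eta^3\quad\text{for large }n. \tag{4.9}$$
We verify (4.9) for the relevant sets $E$.

*Distant $\theta$.* Choose $A$ with $H[-A/4,A/4]\ge0.9$. Let $|\theta|\ge A$, and put $z=1-e^{-2\eta^2|\theta|}$. For every $x$ we have $Q_m(x-\theta)-Q_m(x)\le z$. For $|x|\le A/4$,
$$Q_m(x)-Q_m(x-\theta)\ge Q_m(x)\big(1-e^{-\eta^2|\theta|/2}\big)\ge Q_m(x)\,z/4.$$
Since $Q_m\to1$ locally uniformly, $\Gamma(0)-\Gamma(\theta)\ge z/10\ge c\eta^2$ for large $n$. Also $|\Gamma(\theta^*)-\Gamma(0)|\le2\eta^2|\theta^*|$. So (4.9) holds for $E=\{|\theta|\ge A\}$.

*Bounded $\theta$.* For $|\theta|\le A$, the exponents of $Q_m(x-\theta)$ and $Q_m(x)$ differ by at most $2A\eta^2$. Hence
$$\Gamma(0)-\Gamma(\theta)=\eta^2U_1(\theta)+\eta^3U_2(\theta)+O(\eta^4),$$
where
$$U_1(\theta)=\int(|x-\theta|-|x|)\,Q_m(x)\,H(dx),$$
$$U_2(\theta)=\int\big(\sqrt{1+(x-\theta)^2}-\sqrt{1+x^2}\,\big)\,Q_m(x)\,H(dx).$$
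Both functions are 1-Lipschitz and vanish at 0. They converge uniformly on $[-A,A]$ to the same integrals with $Q_m$ replaced by 1. The limit of $U_1$ is positive outside $[-a,a]$. This gives (4.9) for $E=\{a+\varepsilon\le|\theta|\le A\}$, and proves (c).

Now let $H$ be symmetric. Then
$$U_1(\theta)=\int(|\theta|-|x|)_+\,Q_m(x)\,H(dx)\ge0.$$
No observation lies between 0 and $\theta^*$. So $H$ gives that interval mass $O(n^{-1/3})$, and by symmetry $U_1(\theta^*)=o(\eta)$. Also $U_2(\theta^*)\to0$. By symmetry and strict convexity, the limit of $U_2$ is positive for $\theta\ne0$. This gives (4.9) for $E=\{\varepsilon\le|\theta|\le A\}$, and proves (b). $\square$

### Proof of (a).

Now let the $X_i$ have density $f$. Put
$$\tilde\theta=\frac1{nI}\sum s(X_i),\qquad v_n^2=\frac{n^{\gamma-1}}I.$$
We write $\lesssim$ for an inequality that holds up to a constant times a power of $\log n$.

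We work on an event of probability tending to 1 on which the conclusion of Lemma 2 holds, together with the following:

- $|\sum s(X_i)|\lesssim\sqrt n$ and $|\sum s'(X_i)-nI|\lesssim\sqrt n$;
- $S(|X_i|)\ge n^{-2}$ for all $i$;
- for every interval $E$,
$$n\,|H_n(E)-F_0(E)|\lesssim\sqrt{nF_0(E)}+1. \tag{4.10}$$

The last property follows from Bernstein's inequality and a union bound over intervals whose endpoints are $i/n$-quantiles.

**Lemma 4.** *On this event, for large $n$,*
$$T(\theta)-T(0)=\frac{\tilde\theta^2-(\theta-\tilde\theta)^2}{2v_n^2}+O(n^{-1/9})\qquad\text{for }|\theta|\le r_n,$$
*and $T(\theta)-T(0)\le-cn^{1/10}$ for $|\theta|>r_n$.*

**Proof.** Put $\bar c(N)=\sum_{j<N}c_j$ and $Z(t)=N_\theta(t)-N_0(t)$. By the definition of $b$,
$$T(0)-T(\theta)=\int_0^\infty s(t)S(t)^\gamma\big[\bar c(N_\theta(t))-\bar c(N_0(t))\big]\,dt. \tag{4.11}$$

Suppose first that $|\theta|\le n^{-1/10}$. If $S(t)\ge n^{-2}$, then (4.1) gives $V(t)\lesssim1$, and $s\lesssim1$ on $[0,t+1]$. For such $t$ it follows that $f(t)\lesssim S(t)$, and that $f(t+y)\le2f(t)$ for $|y|\le n^{-1/10}$.

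Define $t^*$ by $S(t^*)=n^{-3/4}$, and let $t\le t^*$. The variable $Z(t)$ is the difference of the counts in two intervals of length $|\theta|$, adjacent to $-t$ and to $t$. Its mean is
$$n\int_0^{|\theta|}\big(f(t-y)-f(t+y)\big)\,dy\lesssim n\theta^2S(t).$$
So (4.10) gives $|N_0(t)-nS(t)|\lesssim\sqrt{nS(t)}$ and
$$u(t):=\frac{|Z(t)|}{\sqrt{nS(t)}}\lesssim\sqrt n\,\theta^2+\sqrt{|\theta|}+n^{-1/8}.$$
Every $j$ between $N_0(t)$ and $N_\theta(t)$ therefore satisfies
$$\big|(nS(t))^\gamma c_j-1\big|\lesssim\frac{1+u(t)}{\sqrt{nS(t)}},$$
and the right side tends to 0 like a power of $n$. Hence the integrand in (4.11) differs from $n^{-\gamma}s(t)Z(t)$ by $\lesssim n^{-\gamma}s(t)\,(u(t)+u(t)^2)$. Recall that $\int_0^{t^*}s=V(t^*)\lesssim1$.

Next let $t>t^*$. Only the observations with $|X_i|>t^*-|\theta|$ contribute to $Z(t)$, and there are $\lesssim n^{1/4}$ of them. Each contributes on a set of $t$ of length at most $|\theta|$, on which $s\lesssim1$. So this range contributes $\lesssim n^{1/4}|\theta|$, both to (4.11) and to $\int sZ$.

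Finally,
$$\int_0^\infty sZ\,dt=\sum_i[V(X_i-\theta)-V(X_i)]=-\theta\sum s(X_i)+\frac{\theta^2}2\sum s'(X_i)+O(n|\theta|^3).$$
Collect the errors, using $\sqrt n\,\theta^2\le n|\theta|^3+|\theta|$ and $\sqrt{|\theta|}\le n^{-1/8}+n^{1/8}|\theta|$. This gives
$$\Big|T(\theta)-T(0)-\frac{\tilde\theta^2-(\theta-\tilde\theta)^2}{2v_n^2}\Big|\lesssim n^{1-\gamma}|\theta|^3+n^{1/4}|\theta|+n^{-1/8}.$$
The first assertion follows. Since $|\tilde\theta|\lesssim n^{-1/2}$, we also get
$$T(\theta)-T(0)\le-cn^{1-\gamma}\theta^2\le-cn^{1/10}\qquad\text{for }r_n\le|\theta|\le n^{-1/10}.$$

It remains to treat $|\theta|\ge\theta_1=n^{-1/10}$. By the monotonicity of $S_\theta$ and (4.10), $N_{\theta_1}(t)-N_\theta(t)\lesssim\sqrt n$ for all $t$. The function $\bar c$ is increasing and 1-Lipschitz. So (4.11) gives $T(\theta)-T(\theta_1)\lesssim\sqrt n$. Since $T(\theta_1)-T(0)\le-cn^{7/10}$, the proof is complete. $\square$

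Put $D_n=\sqrt n/\log n$ and $\mathcal W=[-r_n,r_n]$. Call the atoms of $\xi_d$ in $\mathcal W$, for $d\le D_n$, the *main part* of (2.3). We find its mean, and then show that the rest is negligible.

*The main part.* The distribution function of $\xi_d$ lies between $nH_n-d$ and $nH_n$. By (4.10) and $f'(0)=0$, for $d\le D_n$ and every interval $E\subset\mathcal W$,
$$\big|\xi_d(E)-nf(0)|E|\big|\le2D_n. \tag{4.12}$$
In particular, each such $\xi_d$ has atoms in $\mathcal W$.

Write $\bar\kappa_j=\kappa_j(t_j(0))$. By Lemma 2 and (4.4),
$$\kappa_j(t_j(\theta))=\bar\kappa_j(1+O(r_n))\quad\text{on }\mathcal W,$$
uniformly in $j<n$. At an atom of $\xi_d$, the two functions $\kappa_{n-d}$ and $\kappa_{n-1-d}$ in $w_{n-1-d}$ are evaluated at the common point $t_{n-d}(\theta)=t_{n-1-d}(\theta)$. Together with (4.6), this shows that at every atom in $\mathcal W$,
$$w_{n-1-d}=\bar w_d\big(1+O(r_n/\ell_n)\big),\qquad \bar w_d=\frac1{\bar\kappa_{n-d}}-\frac1{\bar\kappa_{n-1-d}}\ge\frac{\ell_n}{2\bar\kappa_{n-d}}.$$

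By Lemma 2, $G$ is constant on $\mathcal W$. Put $\varphi(\theta)=\exp\big(-(\theta-\tilde\theta)^2/(2v_n^2)\big)$. By (4.7), Lemma 4 and B3, the main part equals
$$\tfrac12\,\nu'(0)L(0)\,e^{\tilde\theta^2/(2v_n^2)}\,\big(1+O(n^{-1/9})\big)\,\varphi(\theta)\sum_{d\le D_n}\bar w_d\,\xi_d(d\theta)\qquad\text{on }\mathcal W. \tag{4.13}$$

Let $g$ have bounded variation. By (4.12) and integration by parts,
$$\Big|\int_{\mathcal W}g\,d\xi_d-nf(0)\int_{\mathcal W}g\,d\theta\Big|\le CD_n\big(\|g\|_\infty+\operatorname{Var}g\big),$$
where $\operatorname{Var}g$ is the total variation. Apply this with $g=\varphi$, $g=(\theta-\tilde\theta)\varphi$ and $g=|\theta-\tilde\theta|\varphi$. Note that $r_n/v_n\ge cn^{1/20}$ and $D_n=o(nv_n)$. We find, uniformly in $d\le D_n$, that the measure $\varphi\,\xi_d$ on $\mathcal W$ has

- total mass asymptotic to $\sqrt{2\pi}\,f(0)\,nv_n$,
- mean $\tilde\theta+O(D_n/n)$, and
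- mean absolute deviation from $\tilde\theta$ of order $v_n$.

Hence the mean of (4.13), after normalization, is
$$\tilde\theta+O(D_n/n)+O(v_nn^{-1/9})=\tilde\theta+o(n^{-1/2}).$$
Its mass is at least $c\ell_nL(0)\Lambda$, where $\Lambda=\sum_{d\le D_n}1/\bar\kappa_{n-d}$. Taking $g$ to be $\varphi$ times the indicator of a half-line gives the normal approximation in Remark 3.3.

*The rest.* By (4.6), an atom of $\xi_d$ at $\theta$ has mass at most $\nu'(\theta)L(\theta)/\kappa_{n-d}(t_{n-d}(\theta))$. The division removes one term from $G$, and Lemma 2 applies to each remaining term separately. The mass is therefore at most
$$C\,\nu'(\theta)\,L(0)\,\bar\kappa_{n-d}^{-1}\exp\big(T(\theta)-T(0)+C|\theta|\big). \tag{4.14}$$
The density part of (2.3) obeys the same bound with $\bar\kappa_{n-d}^{-1}$ replaced by 1.

For $d>D_n$, (4.5) gives
$$\bar\kappa_{n-d}^{-1}\le Ce^{M_n-\ell_n(D_n-1)}\,\bar\kappa_{n-1}^{-1}\le e^{-n^{1/3}}\Lambda,$$
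since $\ell_nD_n\asymp\sqrt n(\log n)^{-7}\gg M_n$. Similarly $1\le e^{-n^{1/3}}\Lambda$. By Lemma 4, $T(\theta)-T(0)$ is bounded above on $\mathcal W$, and is at most $-cn^{1/10}$ off $\mathcal W$.

By (4.14) and B3, the integral of $1+|\theta|$ over everything outside the main part is thus at most $Cn^2e^{-cn^{1/10}}L(0)\Lambda$. Relative to the mass of the main part, this is smaller than any power of $n$. Hence $\hat\theta_n=\tilde\theta+o_P(n^{-1/2})$, which proves (a). $\square$

### Proof of the corollary.

Write $B=B(\varepsilon)$. The contaminated distribution function is continuous and strictly increasing. It is at most $1/2$ at $\theta_0-B$, and at least $1/2$ at $\theta_0+B$. Its median is therefore unique and within $B$ of $\theta_0$, and (c) applies.

The lower bound is Huber's (1964) argument. The function
$$(1-\varepsilon)\max\{f(x-B),\,f(x+B)\}$$
has integral $2(1-\varepsilon)F_0(B)=1$. It is an $\varepsilon$-contamination, with a continuous contaminant, of both $f(\cdot-B)$ and $f(\cdot+B)$. Under this density, no sequence of estimators can have limiting error less than $B$ about both $B$ and $-B$. $\square$
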